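\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sh}{Sh}

\title{Beating Random Cuts for Explainable $k$-medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explainable clustering is described by a decision tree with $k$ leaves, each test of which compares one coordinate to a threshold. For $k$-medians, Esfandiari, Mirrokni and Narayanan showed that uniformly random cuts increase the cost by a factor of $O(\log k\log\log k)$. Gupta, Pittu, Svensson and Yuan later found the exact ratio of this algorithm, $1+H_{k-1}=\log k+\Theta(1)$, which is the best known upper bound on the price of explainability.

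We show that uniformly random cuts are not optimal. We give a polynomial-time randomized algorithm that sees only the reference centers and has ratio
\[\log k-\log\log k+O(\log\log\log k)\]
in every dimension. Together with a lower bound of $\log k-(2+o(1))\log\log k$, this shows that the price of explainability for $k$-medians is $\log k-\Theta(\log\log k)$. As a side result, we show that the worst-case ratio of uniformly random cuts in $\BR^d$ is $(3/2+o(1))d$.
\end{abstract}

\section{Introduction}

A clustering is easier to trust when a person can see why each point was placed in its cluster. Nearest-center assignments rarely allow this, since they depend on all features at once. Dasgupta et al.~\cite{DFMR} therefore proposed to describe $k$ clusters by a \emph{threshold tree}, a decision tree with $k$ leaves whose internal nodes each test a single coordinate. The \emph{price of explainability} is the worst-case ratio between the cost of the best such clustering and the cost of the best unrestricted one.

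For $k$-medians in $\ell_1$, the best bounds come from a simple algorithm: take the centers of a reference clustering, and separate them by uniformly random axis-parallel cuts. The main theorem of Esfandiari, Mirrokni and Narayanan~\cite{EMN} says that this multiplies the expected cost of each point by $O(\log k\log\log k)$, and also by $O(d\log^2d)$ in $\BR^d$. Gupta, Pittu, Svensson and Yuan~\cite{GPSY} sharpened the first bound to $1+H_{k-1}$, where $H_j$ is the $j$th harmonic number. This is exactly the ratio of the algorithm, so any further progress needs a different algorithm. They also showed that no algorithm beats $(1-o(1))\log k$, so only lower-order terms can improve. (All logarithms are natural.)

Our main result, Theorem~\ref{thm:main}, is an algorithm with ratio $\log k-\log\log k+O(\log\log\log k)$. Its advantage over $1+H_{k-1}$ tends to infinity with $k$. Like the earlier guarantees, ours holds for each point separately and needs no assumption on the centers or the dimension. Theorem~\ref{thm:lower} shows that the saving is within a factor $2+o(1)$ of the largest possible. Thus the second term of the price has order $\log\log k$. We leave open its exact coefficient, which lies between $-2$ and $-1$. The improvement is asymptotic, and we have not optimized constants.

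Finally, Theorem~\ref{thm:dim} finds the leading constant of uniformly random cuts as a function of $d$. Table~\ref{table:main} collects the bounds.

\begin{table}[htp]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
\textbf{Bound}&\textbf{Prior Work}&\textbf{This Work}\\ \hline\hline
Algorithm&$O(\log k\log\log k)$ \cite{EMN,MS21}&$\log k-(1-o(1))\log\log k$\\
&$1+H_{k-1}$ \cite{GPSY}&\\ \hline
Lower bound&$(1-o(1))\log k$ \cite{GPSY}&$\log k-(2+o(1))\log\log k$\\ \hline
Uniform cuts in $\BR^d$&$O(d\log^2d)$ and $\Omega(d)$ \cite{EMN}&$(3/2+o(1))d$\\ \hline
\end{tabular}
\caption{Ratios for explainable $k$-medians, measured against unrestricted clustering.}
\label{table:main}
\end{table}

\subsection{Other Related Work}

Dasgupta et al.~\cite{DFMR} placed the price for $k$-medians between $\Omega(\log k)$ and $O(k)$, and Laber and Murtinho~\cite{LM} proved a bound of $O(d\log k)$. Random cuts were proposed independently in \cite{EMN,GJPS,MS21}. Makarychev and Shan~\cite{MS23} proved the ratio $2\log k+2$ for them, concurrently with \cite{GPSY}. Kulkarni~\cite{Kul} reports a deterministic way to attain $1+H_{k-1}$ when $k$ or $d$ is fixed.

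We take three ideas from \cite{GPSY}: giving the cuts exponential arrival times, charging the cost of a point to the cuts between it and its center, and deriving lower bounds from hitting set. The form of our upper bound was suggested by Slav\'\i k's theorem~\cite{Sla} that greedy set cover on $m$ elements has ratio $\log m-\log\log m+\Theta(1)$.

\subsection{Preliminaries and Notation}

We write $\|\cdot\|$ for the $\ell_1$ norm, $a_+=\max(a,0)$, and $a\lesssim b$ for $a=O(b)$. All implicit constants are absolute. The $k$-medians cost of a partition of a dataset is the sum of the distances from the points to the best center for their part.

Let $\cM\subset[-B,B]^d$ be a set of $k$ distinct reference centers. Our trees have one center in each leaf. For $x\in\BR^d$, let $c(x)$ be a nearest center and let $s(x)$ be the center in the leaf of $x$.

A \emph{cut} $\omega=(r,\theta)\in\Omega=[d]\times[-B,B]$ has sides $\{y_r<\theta\}$ and $\{y_r\ge\theta\}$. It \emph{splits} a set that meets both sides. Let $\nu$ be Lebesgue measure on $\Omega$ and let $S(y,y')$ be the set of cuts separating $y$ from $y'$. Then $\nu(S(y,y'))\le\|y-y'\|$, with equality for centers.

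Let $\Pi$ be a Poisson process on $\Omega\times(0,\infty)$ with intensity $dz=d\nu\,dt$. A point $z=(\omega,t)$ is the \emph{arrival} of the cut $\omega$ at time $t$, and $\Pi+z$ is $\Pi$ with $z$ inserted. Let $\tau(p,q)$ be the first arrival time in $S(p,q)$. For distinct centers, $\tau(p,q)\|p-q\|$ is exponential with mean $1$. The \emph{uniform algorithm} applies each arriving cut to every leaf whose set of centers it splits.

We use three standard facts.
\begin{itemize}
\item \textbf{Mecke equation} \cite[Theorem 4.1]{LP}. For measurable $f\ge0$,
\[\BE\sum_{z\in\Pi}f(z,\Pi)=\int\BE f(z,\Pi+z)\,dz.\]
\item \textbf{Poincar\'e inequality} \cite[Theorem 18.7]{LP}. If $\BE f(\Pi)^2<\infty$, then
\[\Var f(\Pi)\le\int\BE\big(f(\Pi+z)-f(\Pi)\big)^2dz.\]
\item \textbf{Change of intensity} \cite[Chapter VIII]{Bre}. Let $F\subseteq\Omega\times(0,t_{\max}]$ be \emph{predictable}: whether $(\omega,t)\in F$ is determined by the arrivals before $t$. Let $n_F(t)$ be the number of arrivals in $F$ up to time $t$, and $m_F(t)$ the measure of $F$ up to time $t$. For $a>0$,
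\begin{equation}\label{eq:mart}
a^{n_F(t)}e^{-(a-1)m_F(t)}
\end{equation}
is a martingale with mean $1$. Its final value is the density, with respect to the law of $\Pi$, of the process whose conditional intensity is $a$ on $F$ and $1$ elsewhere.
\end{itemize}

\subsection{Our Techniques}

In this overview we ignore powers of $\log\log k$. Under the uniform algorithm, each cut $\omega$ between $x$ and $p=c(x)$ can be charged $\BE[RT]$. Here $R$ is the distance from $p$ to the center that $x$ would receive after being cut off by $\omega$, and $T$ is the time for which that center stays with $p$. A union bound gives $\BE[RT]\le\log k+1$. Call $\omega$ \emph{critical} if the charge is within about $\log\log k$ of this bound.

We lower the rate of critical cuts by a factor $1-\eps$, with $\eps\approx1/\log k$. The danger is that centers then stay together longer, which raises the other charges. However, slowing a set of pairs $(\omega,t)$ of measure well below $\eps^{-2}\approx\log^2k$ hardly changes the law of a Poisson process. So it is enough to fit the critical cuts into a set of this measure.

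A critical cut has about $k/\log k$ centers or more behind it. We deduce that the centers $p$ which have critical cuts lie near at most about $\log k$ \emph{leaders}. The critical cuts that do not pass between $p$ and a nearby leader fit into one fixed set of the required measure. The others depend on $p$, and we slow them only at the nodes of the tree that need it.

This second step has a price. The rates after $x$ leaves $p$ differ from the rates before, so $R$ and $T$ are perturbed differently, and a bound on their product no longer suffices. The key is a stability statement (Lemma~\ref{lem:conc}): when the union bound is nearly tight, $R$ and $T$ are \emph{each} nearly deterministic.

\section{Algorithm for Explainable $k$-medians Clustering}

We first describe and analyze the algorithm in continuous time, and then explain how to run it in polynomial time.

\subsection{Simplified algorithm}\label{subsec:alg}

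We assume that $k$ exceeds a large absolute constant. For smaller $k$ we use the uniform algorithm. Set
\[L=\log k,\quad \ell=\log L,\quad N=\frac L{\ell^{10}},\quad \Lambda=\frac N{8\ell},\quad \eps=\frac{\ell^3}L,\quad \kappa=\frac{2000\,\ell}L .\]
For distinct centers $p,q$, let $\mathcal E(p,q)$ be the event $\tau(p,q)\|p-q\|>L-\log\Lambda$. It has probability $\Lambda/k$. For $W\subseteq\cM\setminus\{p\}$, put
\begin{equation}\label{eq:pi}
\pi(p,W)=\BP\Big(\bigcup_{q\in W}\mathcal E(p,q)\Big)\le\frac{\Lambda|W|}k .
\end{equation}

\paragraph{Step 1: leaders.} For $p\in\cM$ and $D$ an integer power of $2$, define the shell
\[\Sh(p,D)=\{q\in\cM:D\le\|q-p\|\le4D\}.\]
Choose a family of \emph{candidates} $(p,D)$ that contains every pair with $\pi(p,\Sh(p,D))\ge\frac1{2\ell}$ and no pair with $\pi(p,\Sh(p,D))<\frac1{4\ell}$. Two candidates $(p,D)$ and $(p',D')$ are \emph{close} if
\[\tfrac18\le D/D'\le8\qquad\text{and}\qquad\|p-p'\|\le\kappa\max(D,D').\]
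The \emph{leaders} $(p_j,D_j)$ are a maximal family of candidates no two of which are close.

\paragraph{Step 2: slow cuts.} Leader $j$ is \emph{eligible} for a center $q$ if $D_j/16\le\|q-p_j\|\le40D_j$. If $q$ has an eligible leader, let $j(q)$ be one that minimizes $\|q-p_j\|$. Summing over these $q$, define
\[h(\omega)=\frac1k\sum_q\frac{\one[\omega\in S(q,p_{j(q)})]}{\|q-p_{j(q)}\|},\qquad Z_0=\{(\omega,t):t\le5LN\,h(\omega)\}.\]
Next, let $K_j=\{q\in\cM:\|q-p_j\|\le2000\kappa D_j\}$. If $U\subseteq\cM$ meets $K_j$, let $a_j(U)$ be the first element of $U\cap K_j$ in a fixed order of $\cM$. Define
\[Z(U,t)=\bigcup_{j:\ U\cap K_j\ne\emptyset,\ t\le80L/D_j}S\big(p_j,a_j(U)\big).\]
We say that $(\omega,t)$ is \emph{slow for $U$} if $(\omega,t)\in Z_0$ or $\omega\in Z(U,t)$.

\paragraph{Step 3: the tree.} Run the uniform algorithm with one change. If an arrival is slow for the set of centers in a leaf, that leaf ignores it with probability $\eps$. Stop when each leaf has one center.

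\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $k\ge16$, all $d$, every set of $k$ centers in $\BR^d$ and every $x\in\BR^d$,
\[\BE\|x-s(x)\|\le\big(\log k-\log\log k+11\log\log\log k+C\big)\,\|x-c(x)\|.\]
\end{theorem}

Summing over a dataset bounds the expected cost of the tree by the same multiple of the reference cost. Taking optimal reference centers gives the bound on the price of explainability.

\subsection{Proof of Theorem \ref{thm:main}}

We begin by showing that there are few leaders. The \emph{shadow} of a center $p'$ in $\Sh(p,D)$ is the set of $q\in\Sh(p,D)$ with
\[\|q-p'\|\le\|q-p\|+\|p-p'\|/3 .\]

\begin{lemma}\label{lem:shadow}
If $\|p-p'\|\ge\kappa D$, the shadow $H$ of $p'$ in $\Sh(p,D)$ satisfies $\pi(p,H)\le L^{-2}$.
\end{lemma}

\begin{proof}
Let $n$ be the number of arrivals in $S(p,p')$ up to time $t_0=L/(8D)$. It is Poisson with mean $m=t_0\|p-p'\|\ge250\ell$. A Chernoff bound gives $\BP(n\le5m/6)\le e^{-m/72}$.

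For $q\in H$,
\[\nu\big(S(p,q)\cap S(p,p')\big)=\tfrac12\big(\|p-q\|+\|p-p'\|-\|q-p'\|\big)\ge\|p-p'\|/3 .\]
The event $\mathcal E(p,q)$ says that $S(p,q)$ has no arrival up to time $(L-\log\Lambda)/\|p-q\|\ge t_0$. Given this event, $n$ is Poisson with mean at most $2m/3$, so it exceeds $5m/6$ with probability at most $e^{-m/72}$. Hence
\[\pi(p,H)\le e^{-m/72}+\sum_{q\in H}\frac\Lambda k\,e^{-m/72}\le(1+\Lambda)L^{-3}\le L^{-2}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:leaders}
There are at most $N$ leaders.
\end{lemma}

\begin{proof}
Take any family of at most $L$ leaders. For each $i$ in it, obtain $W_i$ from $\Sh(p_i,D_i)$ by deleting the shadows of all $p_j$ in the family with $\|p_i-p_j\|\ge\kappa D_i$. By Lemma~\ref{lem:shadow}, $\pi(p_i,W_i)\ge\frac1{4\ell}-\frac1L\ge\frac1{8\ell}$. So $|W_i|\ge k/N$ by \eqref{eq:pi}.

Suppose that $q\in W_i\cap W_j$ with $i\ne j$ and $D_i\ge D_j$. If $\|p_i-p_j\|\ge\kappa D_i$, then $q$ is strictly nearer to each of $p_i,p_j$ than to the other, which is impossible. Otherwise $D_i\le\|q-p_i\|\le4D_j+\kappa D_i$, so $D_i\le8D_j$ and the two leaders are close, which is also impossible.

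The sets $W_i$ are therefore disjoint, and the family has at most $N$ members. Since $N<\lfloor L\rfloor$, the lemma follows.
\end{proof}

We can now measure the slow sets. As $\int h\,d\nu\le1$, the measure of $Z_0$ is at most $m_0=5LN$. For any evolving set of centers $U_t$,
\begin{equation}\label{eq:m1}
\int_0^\infty\nu(Z(U_t,t))\,dt\le\sum_j\frac{80L}{D_j}\cdot2000\kappa D_j\le m_1:=160000\,\kappa LN=O(\ell N).
\end{equation}
Also, nothing is slow after some finite deterministic time.

\medskip
The next three lemmas concern the unmodified process $\Pi$. Fix $x$, and put
\[p=c(x),\qquad A=S(x,p),\qquad U_t=\{q\in\cM:\tau(p,q)>t\}.\]
Note that $p\in U_t$ for all $t$.

For nonempty $Q\subseteq\cM$, the \emph{descent} in $Q$ starts from $Q$ and, whenever an arrival splits the current set, keeps the part on the side of $x$. Almost surely it ends at a single center $w(Q)$. This center lexicographically minimizes the sequence $(\one[\omega_i\in S(x,q)])_{i\ge1}$ over $q\in Q$, where $\omega_1,\omega_2,\dots$ are the cuts in order of arrival. Two facts follow.
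\begin{itemize}
\item[(W1)] If $w(Q)\in Q'\subseteq Q$, then $w(Q')=w(Q)$. Inserting a cut that does not split $Q'$ leaves $w(Q')$ unchanged.
\item[(W2)] If $q$ is in the current set, that set consists of the members of $Q$ that no arrival has yet separated from $q$.
\end{itemize}

For a cut $\omega$, let $Q_\omega=\{q\in\cM:\omega\in S(p,q)\}$. Fix $\omega\in A$ with $Q_\omega\neq\emptyset$; other cuts never take $x$ away from $p$. Let $V_t$ be the current set at time $t$ of the descent in $Q_\omega$, and define
\[\hat q=w(Q_\omega),\qquad R=\|\hat q-p\|,\qquad T=\tau(p,\hat q),\qquad Y=RT .\]

\begin{lemma}\label{lem:insert}
Suppose that the descent in $\cM$ driven by $\Pi+z$ loses $p$ at the arrival $z=(\omega,t)$. Then it ends at $\hat q$, and $t<T$. Its current set at time $t'$ is $U_{t'}$ for $t'<t$ and $V_{t'}$ for $t'\ge t$. Here $\hat q,T,U,V$ are all computed from $\Pi$.
\end{lemma}

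\begin{proof}
By (W2), the current set is $U_{t'}$ before time $t$, and it becomes $U_t\cap Q_\omega$ at time $t$. The final center lies in this set. So it equals $\hat q$ by (W1), and $T>t$. Since $p$ and $\hat q$ are not separated by $\Pi$ up to time $t$, (W2) gives $V_t=U_t\cap Q_\omega$. The two descents agree from then on.
\end{proof}

If $w(\cM)\ne p$, exactly one arrival loses $p$. So the Mecke equation and Lemma~\ref{lem:insert} give, for any $g\ge0$ with $g(0)=0$,
\begin{equation}\label{eq:uniform}
\BE\,g(\|w(\cM)-p\|)\le\int_A\BE[T\,g(R)]\,d\nu(\omega).
\end{equation}
A union bound gives $\BP(Y>L+u)\le e^{-u}$, and so $\BE(Y-L)_+\le1$. In particular, the uniform algorithm has ratio at most $L+2$ for every $k$. Define the \emph{deficit} of $\omega$ as $\Delta=\BE(L-Y)_+$. Then
\begin{equation}\label{eq:Y}
\BE Y\le L+1-\Delta,\qquad\BE|Y-L|\le\Delta+1 .
\end{equation}

We now show that a small deficit forces concentration. Put
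\[\eta=\frac{\Delta+\ell}L\le2,\qquad\bar T=\max_{q\in Q_\omega}\tau(p,q),\qquad t_*=\exp(\BE\log\bar T),\]
\[X_t=R\,\one[t<T],\qquad\bar X_t=\frac L{t_*}\one[t<t_*],\qquad J=\int_0^\infty|X_t-\bar X_t|\,dt .\]
As $\bar T$ is a maximum of finitely many exponential variables, $\log\bar T$ is square integrable. Note that $\bar X_t$ is deterministic.

\begin{lemma}\label{lem:conc}
We have $\BP(T\ne\bar T)\lesssim\eta$, $\Var(\log\bar T)\lesssim\eta$, and $\BE J\lesssim L\sqrt\eta$.
\end{lemma}

\begin{proof}
Let $T_2$ be the second arrival time in $S(p,\hat q)$, and let $\xi=1-T/T_2$. A union bound gives $\BP(RT_2>v)\le k(1+v)e^{-v}$. Integrating from $v=L+2\ell$ gives $\BE(RT_2-L)_+\le2\ell+1$. Since $\xi=1-Y/(RT_2)\le\big((L-Y)_++(RT_2-L)_+\big)/L$, we obtain
\begin{equation}\label{eq:xi}
\BE\xi\le3\eta .
\end{equation}

Write $P_t=U_t\cap Q_\omega$. We claim that $T$ is the first time $t$ at which a cut arrives that
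\begin{equation}\label{eq:stop}
\begin{gathered}
\text{lies in $A$ and separates $p$ from some member of $P_{t-}$,}\\
\text{or separates $p$ from every member of $P_{t-}$.}
\end{gathered}
\end{equation}
Indeed, until such a cut arrives we have $V_t=P_t$, so $\hat q$ is not separated from $p$. When it arrives, it separates $p$ from every center that the descent keeps.

Let $\mathcal A$ be the event that the cut at time $T$ lies in $A$. Outside $\mathcal A$ we have $T=\bar T$.

\emph{The probability of $\mathcal A$.} Fix $\Pi$ and $\omega'\in A$, and insert $z=(\omega',t)$. By \eqref{eq:stop}, $z$ is the arrival at time $T(\Pi+z)$ exactly when $t<T(\Pi)$ and $P_t\cap Q_{\omega'}\ne\emptyset$. These times form an interval $(0,b)$, where $b=b(\omega',\Pi)$. For every $t$ in it, (W1) shows that $\hat q(\Pi+z)$ is the center $q'=w(Q_\omega\cap Q_{\omega'})$ computed from $\Pi$. Moreover, $z$ is the first arrival in $S(p,q')$. As this holds for all $t<b$, the first arrival of $\Pi$ in $S(p,q')$ is at time at least $b$. Thus $\xi(\Pi+z)\ge1-t/b$. Two applications of the Mecke equation give
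\begin{equation}\label{eq:A}
\BE[\xi\one_{\mathcal A}]\ge\BE\int_A\frac b2\,d\nu(\omega')=\frac{\BP(\mathcal A)}2 .
\end{equation}
With \eqref{eq:xi}, this proves the first assertion.

\emph{The variance.} For any cut $\omega'$, let $u=u(\omega',\Pi)\in[0,1]$ satisfy
\[u\bar T=\max\{\tau(p,q):q\in Q_\omega\setminus Q_{\omega'}\},\]
with $u=0$ if the set is empty. Inserting $(\omega',t)$ changes $\bar T$ to $\max(t,u\bar T)$ if $t<\bar T$, and has no effect on it otherwise. We have
\[\int_0^1\log^2\max(v,u)\,dv=2(1-u+u\log u)\le2(1-u)^2=4\int_u^1(1-v)\,dv .\]
Let $\bar T_2$ be the value of $\bar T$ after the arrival at time $\bar T$ is deleted. An inserted point $z=(\omega',t)$ is the arrival at time $\bar T(\Pi+z)$ exactly when $u\bar T<t<\bar T$. The Poincar\'e inequality and then the Mecke equation give
\begin{equation}\label{eq:var}
\Var(\log\bar T)\le4\,\BE\int_\Omega\int_{u\bar T}^{\bar T}\Big(1-\frac t{\bar T}\Big)dt\,d\nu(\omega')=4\,\BE\Big[1-\frac{\bar T}{\bar T_2}\Big].
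\end{equation}

We compare the right side with $\BE\xi$. Suppose that $\mathcal A$ fails. The cut at time $T=\bar T$ then does not split $V_{T-}=P_{T-}$. Deleting it leaves $\hat q$ unchanged and turns $T,\bar T$ into $T_2,\bar T_2$. By \eqref{eq:stop}, applied after the deletion, either $T_2=\bar T_2$ or the cut at time $T_2$ lies in $A\cap S(p,\hat q)$. Also, $T_2\ge2T$ implies $2\xi\ge1$. In all cases, therefore,
\[1-\bar T/\bar T_2\le2\xi+\one_{\mathcal A}+\one_{\mathcal A'},\]
where $\mathcal A'$ is the event that $\mathcal A$ fails and a cut of $A\cap\bigcup_{q\in P_{T-}}S(p,q)$ arrives during $(T,2T)$.

To bound $\BP(\mathcal A')$, condition on the arrivals of cuts outside $A$. Let $T^\circ$ and $P^\circ$ be the values of $\bar T$ and $P_{\bar T-}$ computed from those arrivals alone. (Since $p$ is nearest to $x$, each $S(p,q)\setminus A$ with $q\neq p$ has positive measure, so $T^\circ<\infty$.) Put $A^\circ=A\cap\bigcup_{q\in P^\circ}S(p,q)$. If $\mathcal A$ fails, no cut of $A$ removes a center from $P_t$ before time $T$. In that case $T=T^\circ$, $P_{T-}=P^\circ$, and $A^\circ\times(0,T^\circ)$ contains no arrival.

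So $\mathcal A'$ implies an arrival in $A^\circ\times(T^\circ,2T^\circ)$, while an arrival in $A^\circ\times(0,T^\circ)$ implies $\mathcal A$. These two regions have the same conditional probability of containing an arrival. Hence $\BP(\mathcal A')\le\BP(\mathcal A)$. Now \eqref{eq:xi}, \eqref{eq:A} and \eqref{eq:var} give $\Var(\log\bar T)\le24\,\BE\xi\le72\eta$.

\emph{The bound on $J$.} Comparing both $X_t$ and $\bar X_t$ with $(L/T)\one[t<T]$ gives
\[J\le|Y-L|+2L\Big(1-\frac{\min(T,t_*)}{\max(T,t_*)}\Big)\le|Y-L|+2L\,\one[T\ne\bar T]+2L\,|\log(\bar T/t_*)| .\]
By \eqref{eq:Y} and the first two assertions, $\BE J\lesssim L\eta+L\sqrt\eta\lesssim L\sqrt\eta$.
\end{proof}

Call $\omega$ \emph{critical} if $\Delta\le G$, where
\[G=\log\Lambda-1=\ell-11\log\ell-O(1).\]
For a critical cut, $\eta\le2\ell/L$. By Lemma~\ref{lem:conc}, \eqref{eq:Y}, and the inequalities of Chebyshev and Markov, the event
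\[\mathcal T=\Big\{T=\bar T,\quad\Big|\frac T{t_*}-1\Big|\le\frac1{2\ell},\quad\frac{0.9L}{t_*}\le R\le\frac{1.1L}{t_*}\Big\}\]
then has probability $1-O(\ell^3/L)$. Let $\chi_t$ be the indicator that $(\omega,t)$ is slow for $U_{t-}$.

\begin{lemma}\label{lem:slow}
If $\omega$ is critical, then with probability $1-O(\ell^3/L)$ we have $\chi_t=1$ for all $t\in((1-1/\ell)t_*,\,t_*]$.
\end{lemma}

\begin{proof}
Let $D$ be the power of $2$ with $D\le0.9L/t_*<2D$. On $\mathcal T$ we have $\hat q\in\Sh(p,D)$. By Markov's inequality, $Y>L-G-1=L-\log\Lambda$ with probability at least $1/(G+1)\ge1/\ell$, and then $\mathcal E(p,\hat q)$ holds. So
\[\pi\big(p,\Sh(p,D)\cap Q_\omega\big)\ge\frac1\ell-O(\ell^3/L)\ge\frac1{2\ell}.\]
Thus $(p,D)$ is a candidate, and some leader $i$ has $D/8\le D_i\le8D$ and $\|p-p_i\|\le8\kappa D$.

Obtain $W$ from $\Sh(p,D)\cap Q_\omega$ by deleting the shadows of all $p_j$ with $\|p-p_j\|\ge\kappa D$. Lemmas~\ref{lem:shadow} and~\ref{lem:leaders} give $\pi(p,W)\ge\frac1{8\ell}$, so $|W|\ge k/N$.

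Let $q\in W$. Since $D/2\le\|q-p_i\|\le5D$, leader $i$ is eligible for $q$. So $j=j(q)$ is defined, and $\|q-p_j\|\le\|q-p\|+8\kappa D$. If $\|p-p_j\|\ge24\kappa D$, then $q$ would lie in a deleted shadow. Therefore
\begin{equation}\label{eq:home}
\|p-p_j\|<24\kappa D,\qquad D/2\le\|q-p_j\|\le5D,\qquad D/80\le D_j\le80D,
\end{equation}
where the last bounds use the eligibility of $j$. There are two cases.

\emph{Case 1: for every $q\in W$, the centers $p$ and $p_{j(q)}$ are on the same side of $\omega$.} Then $\omega\in S(q,p_{j(q)})$ for all $q\in W$, so $h(\omega)\ge1/(5DN)$. Hence $(\omega,t)\in Z_0$ for all $t\le L/D$, and $L/D\ge t_*$.

\emph{Case 2: $\omega\in S(p,p_j)$ for some $j=j(q)$ with $q\in W$.} By \eqref{eq:home}, we have $p\in K_j$ and $80L/D_j\ge t_*$. Also, every member of $K_j$ is within distance $O(\kappa D)=O(\ell/t_*)$ of $p$.

Let $\mathcal B$ be the event that some member of $K_j\cap Q_\omega$ is still in $U_t$ at time $t=(1-1/\ell)t_*$. Given the arrivals up to this time, the first such member remains for a further time $2t_*/\ell$ with probability $\Omega(1)$. If it does, $\bar T\ge(1+1/\ell)t_*$ and $\mathcal T$ fails. So $\BP(\mathcal B)\lesssim\ell^3/L$.

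Suppose that $\mathcal B$ fails and $t$ is in the stated interval. Then $U_{t-}\cap K_j$ contains $p$ and lies entirely on the side of $\omega$ that contains $p$. The center $p_j$ is on the other side. Hence $\omega\in S(p_j,a_j(U_{t-}))\subseteq Z(U_{t-},t)$.
\end{proof}

It remains to control the side effects of ignoring arrivals. For a predictable set $F$, write
\[\rho_F(t)=(1-\eps)^{n_F(t)}e^{\eps m_F(t)}.\]

\begin{proposition}\label{prop:like}
Suppose that $F$ always has measure at most $m$, where $m\ge100$ and $\sigma:=\eps\sqrt m\le1$. Then for all $u\ge0$,
\[\BP\Big(\sup_t|\log\rho_F(t)|>\sigma u\Big)\le15e^{-u}.\]
\end{proposition}

\begin{proof}
Let $\lambda=\pm1/\sigma$, so that $|\lambda|\ge1$ and $|\lambda|\eps\le1/10$. Put $a=(1-\eps)^\lambda$. Taylor's theorem gives $a-1+\lambda\eps\le2\lambda^2\eps^2=2/m$. So $\rho_F(t)^\lambda$ is at most $e^2$ times the martingale \eqref{eq:mart}. By the maximal inequality for nonnegative martingales, it ever exceeds $e^u$ with probability at most $e^{2-u}$. Add the bounds for the two signs.
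\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. In the algorithm, follow the leaf containing $x$ and record every arrival that it does not ignore, whether or not the arrival splits it. The centers in this leaf form the descent in $\cM$ driven by the recorded arrivals. These arrivals have conditional intensity $1-\eps$ on the set $F$ of pairs that are slow for the current set, and $1$ elsewhere. By change of intensity,
\[\BE\|s(x)-p\|=\BE\big[\rho_F(\infty)\,\|w(\cM)-p\|\big],\]
where the right side, like every expectation below, is over the unmodified process $\Pi$.

For fixed $\omega$, define the predictable sets
\[F_U=\{(\omega',t')\notin Z_0:\omega'\in Z(U_{t'-},t')\},\qquad F_V=\{(\omega',t')\notin Z_0:\omega'\in Z(V_{t'-},t')\},\]
and put
\[\rho=\rho_{Z_0}(\infty),\qquad\varphi_t=\rho_{F_U}(t)\,\frac{\rho_{F_V}(\infty)}{\rho_{F_V}(t)} .\]
In the situation of Lemma~\ref{lem:insert}, the value of $\rho_F(\infty)$ at $\Pi+z$ is $(1-\eps\chi_t)\rho\varphi_t$. The first factor accounts for $z$ itself. The Mecke equation now gives
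\begin{equation}\label{eq:charge}
\BE\|s(x)-p\|\le\int_AI(\omega)\,d\nu(\omega),\qquad I(\omega)=\int_0^\infty\BE\big[(1-\eps\chi_t)\rho\varphi_tX_t\big]\,dt,
\end{equation}
with $I(\omega)=0$ if $Q_\omega=\emptyset$. We will show that $I(\omega)\le L-G+O(1)$.

Apply Proposition~\ref{prop:like} to $Z_0$ with $m=m_0$, and to $F_U$ and $F_V$ with $m=m_1$ from \eqref{eq:m1}. The values of $\sigma$ are
\[\eps\sqrt{m_0}=O(\ell^{-2})\qquad\text{and}\qquad\eps\sqrt{m_1}=O(\ell^{-3/2}L^{-1/2}).\]
Taking $u=4\ell$, we get an event $\mathcal G$ of probability $1-O(L^{-4})$ on which
\begin{equation}\label{eq:good}
|\rho-1|\lesssim\frac1\ell,\qquad\sup_t|\varphi_t-1|\lesssim\frac1{\sqrt{\ell L}} .
\end{equation}
The complement of $\mathcal G$ is negligible. Indeed, let $\Theta$ be the sum of the three suprema in the proposition. Both $|\rho-1|$ and $\rho|\varphi_t-1|$ are at most $e^{3\Theta}$, and both $|Y-L|$ and $J$ are at most $Y+L$. The tail bounds give $\BE e^{12\Theta}=O(1)$ and $\BE(Y+L)^4=O(L^4)$. By H\"older's inequality,
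\begin{equation}\label{eq:bad}
\BE\big[e^{3\Theta}(Y+L)\one_{\mathcal G^c}\big]\lesssim L\cdot\BP(\mathcal G^c)^{1/2}\lesssim1/L .
\end{equation}

For each fixed $t$, the product $\rho\varphi_t$ equals $\rho_{F'}(\infty)$, where $F'$ consists of $Z_0$, the part of $F_U$ up to time $t$, and the part of $F_V$ after time $t$. This set is predictable, so $\BE[\rho\varphi_t]=1=\BE\rho$. Since $\bar X_t$ is deterministic and $\int X_t\,dt=Y$, it follows that
\[\int_0^\infty\BE[\rho\varphi_tX_t]\,dt=\BE Y+\BE[(\rho-1)(Y-L)]+\int_0^\infty\BE\big[\rho(\varphi_t-1)(X_t-\bar X_t)\big]\,dt .\]
By \eqref{eq:Y}, \eqref{eq:good}, \eqref{eq:bad} and Lemma~\ref{lem:conc},
\begin{align}
\int_0^\infty\BE[\rho\varphi_tX_t]\,dt&\le L+1-\Delta+O\Big(\frac{\Delta+1}\ell+\frac{L\sqrt\eta}{\sqrt{\ell L}}+\frac1L\Big)\nonumber\\
&\le L-\big(1-O(1/\ell)\big)\Delta+O(1).\label{eq:general}
\end{align}
The last step uses $L\sqrt\eta/\sqrt{\ell L}=\sqrt{1+\Delta/\ell}\le1+\Delta/\ell$.

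If $\omega$ is not critical, then $\Delta>G$. As $G\le\ell$, \eqref{eq:general} gives $I(\omega)\le L-G+O(1)$.

If $\omega$ is critical, then $\mathcal G$, $\mathcal T$ and the conclusion of Lemma~\ref{lem:slow} hold together with probability at least $1/2$. When they do, $\chi_t\rho\varphi_tX_t\ge L/(2t_*)$ for $(1-\frac1\ell)t_*<t<(1-\frac1{2\ell})t_*$. Hence
\[\eps\int_0^\infty\BE[\chi_t\rho\varphi_tX_t]\,dt\ge\frac{\eps L}{8\ell}=\frac{\ell^2}8\ge G .\]
Subtracting this from \eqref{eq:general} again gives $I(\omega)\le L-G+O(1)$.

Finally, $\nu(A)\le\|x-p\|$, so \eqref{eq:charge} and the triangle inequality yield
\[\BE\|x-s(x)\|\le\big(L-\ell+11\log\ell+O(1)\big)\|x-p\| .\]
This proves Theorem~\ref{thm:main}.\qed

\subsection{Faster algorithm}

Two parts of the algorithm need an implementation: finding the candidates, and simulating $\Pi$.

At most $3k^2$ pairs $(p,D)$ have a nonempty shell. All the times $\tau(p,q)$ can be sampled jointly by drawing one exponential variable for each gap between consecutive center coordinates. Take $k$ independent samples, and accept $(p,D)$ if the empirical value of $\pi(p,\Sh(p,D))$ is at least $\frac3{8\ell}$. By Hoeffding's inequality, this gives a valid family of candidates except with probability $6k^2e^{-k/(32\ell^2)}\le1/k$.

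Choose leaders greedily, stopping if their number reaches $\lfloor N\rfloor$. For a valid family, Lemma~\ref{lem:leaders} shows that the result is maximal. For an invalid one, \eqref{eq:charge} and \eqref{eq:general} still hold, because they use only the bound on the number of leaders. The ratio is then at most $L+O(1)$, so failures add $o(1)$ to the overall ratio.

To split a node with center set $U$, start from the time at which it was created. Advance the time by an exponential variable whose rate is the sum of the side lengths of the bounding box of $U$, and draw a uniform cut that splits $U$. If the pair is slow for $U$, discard it with probability $\eps$ and repeat. As in \cite{EMN}, using independent randomness at different nodes does not change the law of the path of any one point. Each node needs at most two trials in expectation. The expected running time is therefore polynomial in $k$ and $d$, and does not depend on $B$ or on the dataset.

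\section{Uniform Cuts in Low Dimensions}

Inequality \eqref{eq:uniform} also yields the leading constant of the uniform algorithm in $\BR^d$.

\begin{theorem}\label{thm:dim}
For the uniform algorithm, the supremum of $\BE\|x-s(x)\|/\|x-c(x)\|$ over finite $\cM\subset\BR^d$ and $x\notin\cM$ lies between $(3d+1)/2$ and $3d/2+O(\sqrt{d\log(2d)})$.
\end{theorem}

\begin{proof}
Extend $\Pi$ to all cuts in $[d]\times\BR$, which does not affect the tree. The points not separated from $p$ by time $t$ form a box. The distances from $p$ to its faces are $E_r^\pm/t$, where the $E_r^\pm$ are independent exponentials of mean $1$. Its $\ell_1$ radius about $p$ is $\Sigma/t$, where $\Sigma=\sum_r\max(E_r^+,E_r^-)$. For $0<\lambda\le1/2$,
\[\BE e^{\lambda\Sigma}=\big((1-\lambda)(1-\lambda/2)\big)^{-d}\le e^{3\lambda d/2+2\lambda^2d}.\]

For the upper bound, fix a finite set of centers. Let $\alpha$ be the supremum of the ratio over its nonempty subsets and all $x$. Then $1\le\alpha\le2+\log k$. Consider any such subset and point, and scale so that $\|x-p\|=1$. By \eqref{eq:uniform} with $g(v)=v\one[v\ge1]$, the ratio is at most $2+\sup_\omega\BE[Y\one[R\ge1]]$.

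Fix $\omega$. Let $r_0=\max(1,\min_{q\in Q_\omega}\|q-p\|)$ and $r_j=r_0(1+1/d)^j$. The definition of $\alpha$ gives $\BE R\le1+\alpha(r_0+1)\le3\alpha r_0$. Define $j^*$ by $r_{j^*}\le R<r_{j^*+1}$ if $R\ge1$, and put $j^*=0$ otherwise. By Jensen's inequality, $\BE j^*\le2d\log(4\alpha)$.

Let $Y_j$ be $r_j$ times the time at which the radius of the box drops below $r_j$. Each $Y_j$ has the law of $\Sigma$, and $Y\one[R\ge1]\le(1+1/d)Y_{j^*}$. By Jensen's inequality again,
\[\BE\big[\lambda Y_{j^*}-2\log(j^*+2)\big]\le\log\sum_{j\ge0}\frac{\BE e^{\lambda Y_j}}{(j+2)^2}\le\frac{3\lambda d}2+2\lambda^2d .\]
Therefore
\[\alpha\le2+\Big(1+\frac1d\Big)\Big(\frac{3d}2+2\lambda d+\frac2\lambda\log\big(2+2d\log(4\alpha)\big)\Big).\]
Taking $\lambda=1/2$ shows that $\alpha=O(d)$. Taking $\lambda=\frac12\sqrt{\log(2d)/(2d)}$ then gives the upper bound.

For the lower bound, let $\cM=\{0\}\cup Q$, where $Q$ is a finite subset of $\{q:\|q\|=1,\ q_1>0\}$. Let $x=\gamma e_1$ with $\gamma$ small. If, for some $q\in Q$, an arrival in $S(0,x)$ precedes all arrivals in $S(0,q)\setminus S(0,x)$, then $s(x)\ne0$. This has probability at least $\BE[1-\exp(-\gamma\max_q\tau(0,q))]$. As $\gamma\to0$, the ratio is therefore at least $1+\BE\max_q\tau(0,q)-o(1)$. As $Q$ increases to a dense subset, the last expectation increases to
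\[\BE\Big[E_1^++\sum_{r\ge2}\max(E_r^+,E_r^-)\Big]=\frac{3d-1}2.\qedhere\]
\end{proof}

\section{Lower Bound}

We finish by showing that the saving in Theorem~\ref{thm:main} has the right order. The reduction from hitting set is that of Gupta et al.~\cite{GPSY}. We apply it to a random set system and keep track of the second-order term.

\begin{theorem}\label{thm:lower}
For all large $k$, there is a dataset in dimension $O(\log^3k)$ on which every threshold tree with at most $k$ leaves costs at least
\[\log k-2\log\log k-\log\log\log k-O(1)\]
times the optimal $k$-medians cost.
\end{theorem}

\begin{proof}
Let $b=\lceil\log k\rceil$ and $d=b^3$. Define $t$ by $(k-1)e^{-t-3}=4b^2\log b$, so that
\[t=\log k-2\log\log k-\log\log\log k-O(1)\le b .\]
Let $m=\lfloor bt\rfloor\le b^2$. Draw $k-1$ independent uniform subsets of $[d]$ of size $b^2$. Each one misses a fixed set of size $m$ with probability at least
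\[\Big(1-\frac{b^2}{d-m}\Big)^m\ge\Big(1-\frac1{b-1}\Big)^m\ge e^{-m/(b-2)}\ge e^{-t-3}.\]
So some set of size $m$ meets all of them with probability at most $d^me^{-4b^2\log b}\le b^{-b^2}$. Two of them coincide with probability at most $k^2b^{-b^2}=o(1)$. Fix an outcome in which neither happens.

The centers are the origin and the indicator vectors of the $k-1$ sets. The dataset consists of the unit vectors $e_1,\dots,e_d$ and $bd$ copies of each center. Its optimal cost is at most $d$.

A tree that puts two centers in one leaf costs at least $bd\ge td$. In any other tree, each leaf holds exactly one center. That center is an optimal median for the leaf, because its copies form a majority there.

Let $H$ be the set of coordinates tested with a threshold in $(0,1]$ on the path to the origin. This path separates the origin from all other centers, so $H$ meets all $k-1$ sets. Hence $|H|\ge m+1\ge bt$. For each $r\in H$, the point $e_r$ is outside the leaf of the origin and pays at least $b^2-1$. The tree thus costs at least $bt(b^2-1)\ge(t-1)d$.
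\end{proof}

\end{document}
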